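# Restarted GMRES with Jacobi, SSOR or ILU(0) preconditioning needs restart length of order 1/h for diffusion with a coefficient jump

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the five point discretization, with mesh size $h$, of a diffusion equation whose piecewise constant coefficient jumps across a vertical segment. The matrix is symmetric positive definite, so GMRES(1) converges without preconditioning. We prove that with Jacobi, SSOR or ILU(0) preconditioning, on the left or on the right, the least restart length that gives convergence for all right hand sides is of exact order $1/h$. The failure of short cycles is generic: for a dense $G_\delta$ set of source terms in $L^2$ and every fixed $m$, the total relative progress of GMRES($m$) from a zero initial guess, over infinitely many cycles, tends to zero with $h$. All results concern exact arithmetic and the Euclidean inner product.

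## 1. Introduction

GMRES is normally preconditioned, and restarted every $m$ steps to limit its storage. Saad and Schultz [12] observed that the restarted method can be stationary, and asked how large $m$ must be to ensure convergence. Every $m$ will do when the matrix is positive real [6]. For other matrices they gave a sufficient length in terms of the eigenvalues and the condition number of the eigenvectors. Their experiments added a warning: a positive real discretization lost that property under right MILU preconditioning, and short cycles could fail. Plain ILU appeared to be safer.

A preconditioner can have this effect even on a symmetric positive definite system. Take

$$A=\begin{bmatrix}2&-3\\-3&6\end{bmatrix},\qquad M=\operatorname{diag}(A),\qquad f=\begin{bmatrix}1\\1\end{bmatrix},\qquad x_0=0 .$$

Then $AM^{-1}f=(1/2,-1/2)^T$ is orthogonal to $f$, and right preconditioned GMRES(1) never moves. One might hope that, for an elliptic problem, some moderate $m$ removes the difficulty on all meshes.

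Earlier work does not seem to decide this. Stagnation and arbitrary convergence curves have been obtained by constructing the matrix or the preconditioner for the purpose [8, 9, 15, 16], and Embree [7] studied restarted stagnation in small examples. The closest work is that of Cai and Zou [4]. They showed that an additive Schwarz preconditioned elliptic matrix can have an indefinite symmetric part, which is the obstruction for $m=1$. Norm equivalence gives upper bounds for the unrestarted method [13]. The locality of sparse matrices bounds the total number of steps from below [11], but not the length of a cycle.

We show that this hope is false for the simplest preconditioners. For a diffusion problem with a piecewise constant coefficient that jumps, by any amount, across a vertical segment, we prove the following.

- For Jacobi, SSOR and ILU(0), on either side, the least restart length that ensures convergence lies between $c/h$ and $C/h$ (Theorem 6). This is also the order of the Chebyshev bound for the number of steps that *unrestarted* GMRES needs to reach a fixed tolerance.
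- For every fixed $m$, these methods fail on all fine meshes for a generic source term in $L^2$, in the sense of Baire. With right preconditioning they fail for every smooth, compactly supported source that is not identically zero on the segment, even when $m$ grows like $ch^{-1/7}$ (Theorem 7 and Corollary 8).
- For fixed $m$, the failure for such smooth sources persists when convection is added (Proposition 9).

In the symmetric case the preconditioned matrix has positive eigenvalues and a uniformly well conditioned eigenvector basis. The trouble is that its approximate left and right null vectors differ by a factor with a jump. The importance of unequal null spaces for singular systems was recognized by Brown and Walker [3].

Section 2 describes the problem and the preconditioners. Section 3 contains the main results. Section 4 treats an example with explicit constants, in which the source $\sin\pi x\sin\pi y$ defeats all restart lengths up to a multiple of $1/h$.

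## 2. The preconditioned model problem

Let $\Omega$ be the unit square, and let $\Gamma$ be a finite union of graphs of Lipschitz functions of $x$ or of $y$ on closed intervals. The coefficient $a$ takes finitely many positive values on $\overline\Omega$ and is locally constant off $\Gamma$. We assume that there is an open rectangle $\Omega_0\subset\Omega$ that meets $\Gamma$ in a single vertical segment $\Gamma_0$ on the line $x=x_*$, and that in $\Omega_0$

$$a=a_-\ \text{ for }x<x_*,\qquad a=a_+\ \text{ for }x\ge x_*,\qquad a_+\ne a_- .$$

We discretize $-\nabla\cdot(a\nabla u)$, with zero boundary values, on the grid of size $h=1/(n+1)$:

$$(Av)(z)=\sum_{z'\sim z}a_{zz'}\,(v(z)-v(z')).$$

The weight $a_{zz'}$ is the harmonic mean of $a(z)$ and $a(z')$. We put $(u,v)=h^2\sum_z u(z)v(z)$, with norm $\|\cdot\|$, and $(u,v)_G=(Gu,v)$ for positive definite $G$. Then $ch^2I\le A\le CI$. The factor $h^2$ in the right hand side does not affect GMRES and is omitted.

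A function $\varphi\in C_c^\infty(\Omega)$ is *admissible* if it is nonzero at some point $(x_*,y_*)$ of $\Gamma_0$. We identify it with its grid values. We fix a closed square $U$ of half side $4l$ centered at that point, such that $\varphi\ne0$ on $U$ and the concentric square of three times the size lies in $\Omega_0$. The positive constants $c,C$ may depend on $a$, $\varphi$ and the choice of preconditioner, but not on $h$ or $m$.

Order the nodes lexicographically and write $A=D+L+L^T$, with $D$ diagonal and $L$ strictly lower triangular. The Jacobi preconditioner is $M=D$. The other two have the form

$$M=(P+L)P^{-1}(P+L^T),\qquad P=\operatorname{diag}(p_z).$$

For SSOR, $P=D/\varpi$ with fixed $0<\varpi<2$. For ILU(0) [10],

$$p_z=A_{zz}-\sum_{z'}a_{zz'}^2/p_{z'},\tag{1}$$

where $z'$ runs over the west and south neighbors of $z$ that are interior nodes. We put $K=M^{-1}A$ and $B=AM^{-1}=K^T$.

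**Algorithm 1: Preconditioned GMRES($m$)**

1. *Start:* Choose $x_0$. Set $G=I$ for left and $G=M^2$ for right preconditioning.
2. *Iterate:* For $k=0,1,\dots$, put $r_k=f-Ax_k$ and $w_k=M^{-1}r_k$. Choose $x_{k+1}\in x_k+\operatorname{span}\{w_k,Kw_k,\dots,K^{m-1}w_k\}$ to minimize $\|w_{k+1}\|_G$.

The index $k$ counts cycles. There are polynomials $q_k$ of degree at most $m$, with $q_k(0)=0$, such that

$$w_{k+1}=w_k-q_k(K)w_k,\qquad \|w_{k+1}\|_G^2+\|w_{k+1}-w_k\|_G^2\le\|w_k\|_G^2 .\tag{2}$$

In fact equality holds. The inequality remains true if $q_k$ is multiplied by a number in $[0,1]$.

Let $d(z)=\operatorname{dist}(z,\Gamma\cup\partial\Omega)/h$. The *stencil* of $M$ at $z$ is the function $p\mapsto M_{z,z+hp}$ on $\mathbf Z^2$.

**Lemma 1.** *For each of the three preconditioners there is $\gamma>0$ with the following properties.*

*(a) $M$ is symmetric, $cI\le M\le CI$, and its stencils are supported in $\{-1,0,1\}^2$.*

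*(b) The stencil at $z$ is $a(z)M_\infty+O(e^{-2\gamma d(z)})$, where $M_\infty$ is a fixed stencil with $M_\infty(-p)=M_\infty(p)$ and sum $\rho>0$.*

*(c) The stencils at two nodes of $U$ in the same column differ by $O(h^2)$.*

*(d) If $W=\operatorname{diag}(e^{\gamma\operatorname{dist}(z,X)/h})$ for a nonempty set $X$, then $\|WM^{-1}W^{-1}\|\le C$ and $\|WKW^{-1}\|\le C$.*

*Proof.* For Jacobi, (a)–(c) are clear. For SSOR, (b) and (c) are clear, with $\rho=(4/\varpi-2)^2\varpi/4$. Part (a) holds because the symmetric part of $P+L$ is $(1/\varpi-1/2)D+A/2\ge cI$.

For ILU(0), let $o_z$ be the sum of the weights of the east and north edges at $z$. If $p_{z'}\ge o_{z'}$, then $a_{zz'}-a_{zz'}^2/p_{z'}\ge\frac12\min a$. Induction in (1) therefore gives $o_z+\min a\le p_z\le C$.

Hence the nonnegative matrix $Y=-LP^{-1}$ has column sums at most some fixed $\theta_0<1$. A row of $Y^k$ has at most $k+1$ nonzero entries, so its sum is at most $(k+1)\theta_0^k$. Thus $(I-Y)^{-1}$ is bounded in the 1, $\infty$ and 2 norms. Since $M=(I-Y)P(I-Y)^T$, this proves (a).

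Suppose that bounded numbers $p'_z\ge o_z$ satisfy (1) at all nodes within $k$ steps of a given node. Then $|p-p'|\le Y|p-p'|$ at those nodes, and so $|p-p'|\le C(k+1)\theta_0^k$ at the given node. Taking $p'=(2+\sqrt2)a$ gives (b), with $\rho=2-\sqrt2$. Taking a vertical translate of $p$ gives (c).

Part (d) is the argument of Combes and Thomas [5]. We have $\|WMW^{-1}-M\|\le C\gamma$, and likewise for $A$, so it suffices to decrease $\gamma$. □

Expand a vector $v$ in $M$-orthonormal eigenvectors of $K$, with coefficients $v_j$ and eigenvalues $\lambda_j$. Put

$$\mu_v=\sum_jv_j^2\,\delta_{\lambda_j},\qquad k_v(\tau)=\int\min(1,\lambda/\tau)\,d\mu_v .$$

Then $\|g(K)v\|_M^2=\int g^2d\mu_v$ and $\|g(K)v\|_A^2=\int\lambda g^2d\mu_v$. Both $\mu_v(I)^{1/2}$ and $k_v(\tau)^{1/2}$ are seminorms in $v$, bounded by $\|v\|_M$.

**Lemma 2.** *Let $\|u\|_A\le Ch$. Put $v=M^{\pm1}u$ and $\beta=(\rho a)^{\pm1}$, with the same sign. Then*

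$$v=\beta u+e_1+e_2,\qquad\|e_1\|\le Ch,\qquad\|e^{\gamma d}e_2\|\le C\sqrt h,\tag{3}$$

$$k_v(\omega^2)\le Ch/\omega\qquad(h\le\omega\le1).\tag{4}$$

*Proof.* On a grid line, the largest value of $u^2$ is at most $h^{-1}$ times the sum of the squared differences of $u$ along the line. Only $O(\ell)$ nodes of each line transversal to a Lipschitz graph lie within distance $\ell h$ of it. Hence, for every vector $u$ and every $\ell\ge1$,

$$\|u\,1_{d\le\ell}\|^2\le C\ell h^{-1}\|u\|_A^2 .\tag{5}$$

Now $(Mu)(z)=(M1)(z)u(z)+\sum_{z'}M_{zz'}(u(z')-u(z))$. The last term has norm at most $C\|u\|_A$. Lemma 1(b) and (5) give (3) for the plus sign. For the minus sign, the same computation gives $M(\beta u)=u+e_1+e_2$ with the same bounds. We apply $M^{-1}$ and use Lemma 1(d).

Let $v'=\beta u\min(1,\omega d)$. The factor $\beta$ changes only across edges whose ends have $d\le1$. By (3) and (5), $\|v-v'\|^2\le Ch/\omega$ and $\|v'\|_A^2\le Ch\omega$. Finally, $k_v(\omega^2)\le2\|v-v'\|_M^2+2\|v'\|_A^2/\omega^2$. □

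We will use three classical facts [2] about a polynomial $q$ of degree at most $m$ with $|q|\le1$ on $[0,\Lambda]$.

- Markov's inequality gives $|q'|\le2m^2/\Lambda$ on this interval.
- The absolute values of the coefficients of $q$ sum to at most $C(\Lambda)^m$.
- If $\Lambda\ge2$, Bernstein's inequality gives $|\frac{d}{d\omega}q(\omega^2)|\le2m$ for $\omega^2\le\Lambda/2$.

## 3. The restart length

### 3.1. A trapping theorem

We first give a condition under which infinitely many cycles achieve almost nothing. The idea is that a product of small steps is close to the exponential of a single polynomial of degree $m$, however many factors it has.

**Theorem 3.** *Let $A,M,G$ be any symmetric positive definite matrices with $\|\cdot\|_M\le\kappa\|\cdot\|_G$. Let $\varphi$ be a vector and $v=G^{-1}M\varphi$. Let $\Lambda,\sigma>0$ and $\tau=\Lambda/m^2$. Assume that $\mu_v(I)\ge\sigma^2$ for every closed interval $I\subset[0,\Lambda]$ of length $\tau/4$, and that*

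$$\|w_0-v\|_G^2+5\|\varphi\|_A\,(k_v(\tau)/\tau)^{1/2}<\Big(\frac{\sigma}{10\kappa}\Big)^2.\tag{6}$$

*Then every sequence satisfying (2) has $\|w_k-v\|_G<\sigma/(10\kappa)$ for all $k$.*

*Proof.* Put $E_k=\|w_k-v\|_G^2+\sum_{j<k}\|w_{j+1}-w_j\|_G^2$. Suppose that $E_k\ge\sigma^2/(10\kappa)^2$ for a first index $k$. By shortening the last step we may assume equality. Summing (2) gives

$$E_k\le E_0+2(w_0-w_k,\varphi)_M .\tag{7}$$

For $j\le k$ we have $\|w_j-v\|_M\le\sigma/10$, so $\mu_{w_j}(I)^{1/2}\ge0.9\sigma$ for each of the intervals $I$. Write $\|q\|$ for the maximum of $|q|$ on $[0,\Lambda]$. By Markov's inequality, a polynomial of degree at most $m$ satisfies $|q|\ge\|q\|/2$ throughout one such interval. Hence $\|q_j(K)w_j\|_M\ge0.45\sigma\|q_j\|$. Since $\sum_{j<k}\|q_j(K)w_j\|_M^2\le\sigma^2/100$, we obtain

$$\sum_{j<k}\|q_j\|^2\le1/20 .$$

Let $g=\prod_{j<k}(1-q_j)$ and $Q=\sum_{j<k}q_j$. On $[0,\Lambda]$ we have $g>0$ and

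$$|\log g+Q|\le\sum_{j<k}q_j^2 .$$

Also $\int(1-g)^2d\mu_{w_0}=\|w_0-w_k\|_M^2\le\sigma^2/25$. Each interval $I$ therefore contains a point where $|1-g|\le2/9$, and there $|Q|\le\log(9/7)+1/20$. Since $Q$ has degree at most $m$, it follows that $\|Q\|\le0.61$.

The polynomials $Q$ and $q_j$ vanish at zero. With $\eta(\lambda)=\min(1,2\lambda/\tau)$, Markov's inequality now gives $|\log g|\le0.66\,\eta$. Thus $|1-g|\le\eta$ on $[0,\Lambda]$. Splitting the next integral at $\tau$, we find

$$\int\frac{(1-g)^2}{\lambda}\,d\mu_{w_0}\le\frac{4k_{w_0}(\tau)}\tau+\frac{\sigma^2}{25\tau}\le\frac{6k_v(\tau)}\tau .$$

Here we used $k_{w_0}^{1/2}\le k_v^{1/2}+\sigma/10$, and $k_v(\tau)\ge\frac34\sigma^2$, which comes from $I=[3\tau/4,\tau]$.

The Cauchy–Schwarz inequality gives $|(w_0-w_k,\varphi)_M|\le\|\varphi\|_A(6k_v(\tau)/\tau)^{1/2}$. Then (7) contradicts (6). □

### 3.2. The spectral content of a jump

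Fix a constant $\bar\lambda\ge2$ such that the spectrum of $K$ lies in $[0,\bar\lambda/2]$. Let $\|s\|_\infty$ denote the maximum of $|s|$ on $[0,\bar\lambda]$. The next estimate says that a vector with a jump contains all low frequencies, at the resolution of polynomials of degree comparable to $1/h$.

**Proposition 4.** *Let $\varphi$ be admissible. There are constants $\varepsilon_0,\delta,\omega_0\in(0,1)$ such that the following holds for small $h$. If $\|u-\varphi\|_A\le\varepsilon_0h$, $v=M^{\pm1}u$, and $s$ is a polynomial of degree at most $\delta/h$, then*

$$\max_{[0,\omega_0^2]}|s|\le Ch^{-1}\|s(K)v\|_A+\tfrac14\|s\|_\infty .\tag{8}$$

*Proof.* Let $\|s\|_\infty=1$ and $h\le\omega\le\omega_0$. Put $\lambda=\omega^2$ and $\xi=\omega/h$. We test $s(K)v$ against a wave of frequency $\omega$ that crosses $\Gamma_0$.

*The wave.* Number the columns by $i\in\mathbf Z+\frac12$, so that $a$ jumps between $i=-\frac12$ and $i=\frac12$. For a vector $\psi$ depending only on $i$, the equation $(A-\lambda M)\psi=0$ along one fixed row of $U$ reads

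$$c_i^+(\psi_{i+1}-\psi_i)=c_i^-(\psi_i-\psi_{i-1})-\lambda\rho_i\psi_i .$$

For small $\omega_0$, the numbers $c_i^\pm$ lie between two positive constants. By Lemma 1(b), $c_i^\pm=a(1+\lambda\rho')$ and $\rho_i=a\rho$ up to errors $O(e^{-2\gamma|i|})$, where $\rho'=\sum_{p_1=1}M_\infty(p)$.

The limiting recurrence has trigonometric solutions of frequency comparable to $\omega$. In the variables $(\omega\psi_i,\psi_i-\psi_{i-1})$, its transfer matrix therefore has uniformly bounded positive and negative powers. The actual transfer matrices differ from it by summable errors, so their products are bounded too. The solution with $\psi_{\pm1/2}=\pm\omega$ thus satisfies

$$|\psi_i|\le C\min(1,\omega|i|),\qquad|\psi_{i+1}-\psi_i|\le C\omega .$$

By Lemma 1(c), $(A-\lambda M)\psi=O(h^2)$ throughout $U$.

*Localization.* Let $b(p)$ be the limiting stencil of $(A-\lambda M)/a$. Put

$$b_1=\sum_{p_1=1}b(p)=-1+O(\lambda),\qquad b_2=\sum_{p_1=1}p_2\,b(p)=O(\lambda).$$

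Choose a smooth $\chi\ge0$, not identically zero, supported in $|y-y_*|\le l$. Choose a smooth $\zeta$, supported in $[-2l,2l]$ and equal to 1 on $[-l,l]$. Define

$$F(x,y)=\chi\big(y-(b_2/b_1)(x-x_*)\big)\,\zeta(x-x_*),\qquad\Psi=F\psi .$$

The support of $F$ lies in $U$, and $b_1F_x+b_2F_y=b_1\chi\zeta'$.

In $(A-\lambda M)\Psi$, expand $F$ about the current node. The zeroth order term and the remainder are $O(h^2)$. In the first order term, replace the stencil by $a(z)b$, at a cost of $O(h\omega e^{-\gamma|i|})$. Since $b(-p)=b(p)$, what is left is

$$R_2=h\,a\,(b_1F_x+b_2F_y)(\psi_{i+1}-\psi_{i-1}).$$

Consequently

$$(A-\lambda M)\Psi=R_1+R_2,\qquad\|R_1\|\le C(h^2+h^{3/2}\omega)\le Ch\omega\xi^{-1/2},\qquad\|R_2\|\le Ch\omega .\tag{9}$$

The support of $R_2$ is at distance at least $l$ from $\Gamma\cup\partial\Omega$. Moreover $\|\Psi\|_A\le C\omega$, and $|A\Psi|\le C\omega^2$ at every node.

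*The pairing with $v$.* We use (3). In $U$, the vector $A(\beta\varphi)$ is $O(h^2)$ except on the columns $i=\pm\frac12$. There it equals $\pm a_*(\beta_+-\beta_-)\varphi+O(h)$, where $a_*$ is the harmonic mean of $a_\pm$. Hence

$$(\beta\varphi,\Psi)_A=2a_*(\beta_+-\beta_-)\,h\omega\int\varphi(x_*,y)\chi(y)\,dy+O(h^2),$$

and the coefficient of $h\omega$ is nonzero.

Next, $|(\beta(u-\varphi),\Psi)_A|\le C\omega\|u-\varphi\|_A\le C\varepsilon_0h\omega$. This follows from the Cauchy–Schwarz inequality over edges, with (5) for the edges that cross $\Gamma_0$. Finally, $|(e_1+e_2,A\Psi)|\le Ch\omega^2$. So for small $\varepsilon_0,\omega_0$ and a large constant $\xi_0$,

$$|(v,\Psi)_A|\ge ch\omega\qquad(\xi\ge\xi_0).\tag{10}$$

*The error terms.* Let $g(t)=(s(t)-s(\lambda))/(t-\lambda)$. By (9),

$$(s(K)v,\Psi)_A-s(\lambda)(v,\Psi)_A=(Kg(K)v,R_1)+(v,Z)_A,\qquad Z=g(K)M^{-1}R_2 .\tag{11}$$

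On the spectrum, Bernstein's inequality gives $|g(t)|\le2\delta h^{-1}/(\sqrt t+\omega)$. For $t\ge4\lambda$ we also have $t|g(t)|\le3$. Therefore $t^2g(t)^2\le C(\delta\xi+1)^2\min(1,t/\lambda)$. By (4) and (9),

$$|(Kg(K)v,R_1)|\le Ch\omega(\delta+1/\xi).$$

The first bound on $g$ also gives $\|Z\|_A\le C\delta\omega$. The coefficients of $g$ have absolute sum at most $C^{1+\delta/h}$. Apply Lemma 1(d) to each power of $K$, with $X$ the support of $R_2$. The restriction of $Z$ to the nodes within distance $l/2$ of $\Gamma\cup\partial\Omega$ then has norm at most $C^{1+\delta/h}e^{-\gamma l/(2h)}$. This is $O(h^3)$ if $\delta$ is small.

Since $\|v\|\le C$, the edges joining these nodes contribute $O(h^3)$ to $(v,Z)_A$. On the remaining edges, the energy norm of $v$ is $O(h)$ by (3). Hence $|(v,Z)_A|\le C\delta h\omega+Ch^3$.

Combining these bounds with (10) and (11), we get

$$|s(\omega^2)|\le Ch^{-1}\|s(K)v\|_A+C(\delta+1/\xi_0)\qquad(\xi_0h\le\omega\le\omega_0).$$

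Increase $\xi_0$ and then decrease $\delta$, so that the last term and $2\delta\xi_0$ are both at most $1/8$. Bernstein's inequality extends the bound to $\omega\le\xi_0h$ at a cost of $2\delta\xi_0$. □

**Corollary 5.** *Let $v$ be as in Proposition 4 and $h\le\omega_1\le\omega_0$. If $I\subset[0,\omega_1]$ is an interval with $|I|^2\ge Ch\omega_1$, then*

$$\int_{\sqrt\lambda\in I}\lambda\,d\mu_v\ge ch|I| .$$

*Proof.* Write $\lambda=\bar\lambda\sin^2(\vartheta/2)$ with $0\le\vartheta\le\pi$, and let $\vartheta_0$ correspond to $\lambda=\omega^2$, where $\omega\le\omega_0$. Let $F$ be the Fejér kernel of degree $\lfloor\delta/h\rfloor$, normalized by $F(0)=1$. Then $s=\frac12(F(\vartheta-\vartheta_0)+F(\vartheta+\vartheta_0))$ is a polynomial in $\lambda$ of the same degree. It satisfies $s(\omega^2)\ge\frac12$ and $0\le s\le\min(1,Ch^2/(\sqrt\lambda-\omega)^2)$. By (8),

$$ch^2\le\int\min\Big(1,\frac{h^2}{(\sqrt\lambda-\omega)^2}\Big)\lambda\,d\mu_v .$$

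Let $\omega$ lie in the middle third of $I$. For $\sqrt\lambda\notin I$ we have

$$\frac{\lambda}{(\sqrt\lambda-\omega)^2}\le C\frac{\omega_1^2}{|I|^2}\min(1,\lambda/\omega_1^2).$$

By (4), these $\lambda$ contribute at most $Ch^3\omega_1/|I|^2$, which is at most half of the lower bound $ch^2$. Integrate what remains over $\omega$, using $\int_{\mathbf R}\min(1,h^2/t^2)\,dt=4h$. □

### 3.3. The minimal restart length

Let $m_*(h)$ be the least $m$ for which Algorithm 1 converges for every right hand side.

**Theorem 6.** *For the problem of Section 2, with Jacobi, SSOR or ILU(0) preconditioning on either side,*

$$c/h\le m_*(h)\le C/h .$$

*More precisely, let $\varphi$ be admissible, supported in $\Omega_0$, and independent of $x$ near $\Gamma_0$. For each $m\le c/h$ there is a vector $u\ne0$ with*

$$\|u-\varphi\|_A\le C(mh)^{1/3}\|\varphi\|_A,\qquad(K^ju,u)=0\quad(j=1,\dots,m).$$

*With $x_0=0$, right preconditioned GMRES($m$) is stationary for $f=u$, and left preconditioned GMRES($m$) is stationary for $f=Mu$.*

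*Proof.* The spectrum of $K$ lies in $[ch^2,\bar\lambda]$, and the $G$ and $M$ norms are uniformly equivalent. Chebyshev polynomials show that a cycle multiplies $\|w_k\|_G$ by at most $Ce^{-cmh}$. This gives the upper bound.

For the lower bound, let $\mathcal B$ be the ball $\|u-\varphi\|_A\le\varepsilon_0h$. For $u\in\mathcal B$ put $v=M^{-1}u$. Let $\Pi_u$ be the $A$-orthogonal projector onto $\{s(K)v:\deg s<m\}$. We will show that $\Pi_u\varphi$ is small.

Given $s$ of degree less than $m$, put $\tilde s(\lambda)=s(\lambda)(1-\lambda/\bar\lambda)^{Jm}$. This damping is familiar from the theory of incomplete polynomials. We have $\|s\|_\infty\le C^m\max_{[0,\omega_0^2/2]}|s|$. So for a large fixed integer $J$, the maximum of $|\tilde s|$ on $[0,\bar\lambda]$ is attained in $[0,\omega_0^2]$. If $(J+1)m\le\delta/h$, then (8) gives

$$\|\tilde s\|_\infty\le Ch^{-1}\|\tilde s(K)v\|_A\le Ch^{-1}\|s(K)v\|_A .\tag{12}$$

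In particular, the range of $\Pi_u$ has dimension $m$ for every $u\in\mathcal B$. Hence $0\notin\mathcal B$, and $\Pi_u$ is continuous in $u$.

Normalize $\|s(K)v\|_A=h$ and put $\xi=(mh)^{-2/3}$, which is large when $mh$ is small. Corollary 5, with $I=[0,\xi h]$, shows that $|\tilde s|\le C\xi^{-1/2}$ somewhere in $[0,\xi^2h^2]$. By (12) and Bernstein's inequality, $\tilde s$ varies by at most $Cmh\xi$ on this interval. The damping factor is at least $1/2$ there, because $m\xi^2h^2\le h^{2/3}$. Therefore

$$|s|\le C(mh)^{1/3}\quad\text{on }[0,\xi^2h^2].$$

Our choice of $\varphi$ gives $A\varphi=O(h^2)$, so $\|K\varphi\|_M\le Ch^2$. Split the sum $(\varphi,s(K)v)_A=\sum_j\lambda_js(\lambda_j)\varphi_jv_j$ at $\lambda_j=\xi^2h^2$. This yields

$$|(\varphi,s(K)v)_A|\le C(mh)^{1/3}\|K\varphi\|_M\|v\|_M+\frac{\|K\varphi\|_M}{\xi h}\|s(K)v\|_A\le C(mh)^{1/3}h^2 .$$

Thus $\|\Pi_u\varphi\|_A\le C(mh)^{1/3}h$, while $\|\varphi\|_A\ge ch$.

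For small $mh$, the continuous map $u\mapsto\varphi-\Pi_u\varphi$ therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $u$. This point is $A$-orthogonal to the range of $\Pi_u$, so

$$(K^ju,u)=(u,K^{j-1}M^{-1}u)_A=0\qquad(j=1,\dots,m).$$

Since $B=K^T$, we also have $(B^ju,u)=0$. These are the conditions for a zero step from $w_0=u$ on the left and from $r_0=u$ on the right. □

### 3.4. Generic right hand sides

Theorem 6 produces particular vectors. We now show that the iteration is trapped near every admissible smooth profile, in a neighborhood whose size does not depend on $h$.

**Theorem 7.** *Let $\varphi$ be admissible and $M$ one of the three preconditioners. Put $f_*=\varphi$ for right and $f_*=M^2\varphi$ for left preconditioning. If $\sqrt h/m\le\varepsilon\le cm^{-9/2}$ and $\|r_0-f_*\|\le\varepsilon$, then*

$$\|r_k-f_*\|\le C\varepsilon\quad\text{for all }k .$$

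*In particular, with right preconditioning, $f=\varphi$, $x_0=0$ and $m\le ch^{-1/7}$, we have $\|r_k-r_0\|\le C\sqrt h\,\|r_0\|$ for all $k$.*

*Proof.* We apply Theorem 3. Here $v=M^{-1}f_*=M^{\mp1}\varphi$, $\kappa\le C$ and $\|w_0-v\|_G\le C\varepsilon$.

Take $\Lambda=\xi^2h^2$, with $Cm^7\le\xi\le\omega_0/h$. Under $\lambda\mapsto\sqrt\lambda$, an interval of length $\tau/4$ in $[0,\Lambda]$ becomes an interval of length at least $\xi h/(8m^2)$. Corollary 5 applies with $\omega_1=\xi h$, and allows us to take $\sigma^2=c_1/(m^2\xi)$. By (4),

$$5\|\varphi\|_A(k_v(\tau)/\tau)^{1/2}\le C(m/\xi)^{3/2}.$$

Since $\xi\ge Cm^7$, this is less than half of the right side of (6).

Now choose $\xi=c_2/(m\varepsilon)^2$. If $c_2\le\omega_0$ is small enough, the first term of (6) is also less than half of the right side. The two bounds on $\varepsilon$ give the two required bounds on $\xi$, and $\sigma\le C\varepsilon$. □

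For $f\in L^2(\Omega)$, let the discrete right hand side $f_h$ consist of the averages of $f$ over the $h\times h$ cells centered at the nodes.

**Corollary 8.** *Fix one of the three preconditioners and a side, and let $x_0=0$. There is a dense $G_\delta$ set of $f\in L^2(\Omega)$ such that, for every $m$,*

$$\lim_{h\to0}\ \sup_k\frac{\|r_k-r_0\|}{\|r_0\|}=0 .$$

*For right preconditioning this set contains all admissible functions.*

*Proof.* Put $g=\varphi$ on the right and $g=(\rho a)^2\varphi$ on the left. As $\varphi$ runs over the admissible functions, the functions $g$ are dense in $L^2$. Lemma 1(b) gives $\|g_h-f_*\|\to0$. Also $\|f_h-g_h\|\le\|f-g\|_{L^2}$ and $\|f_h\|\to\|f\|_{L^2}$.

Given $m$ and $j$, Theorem 7 with a small fixed $\varepsilon$ provides an open ball about each $g$ on which the upper limit is at most $1/j$. The union of these balls is open and dense. Intersect over $m$ and $j$, and apply Baire's theorem. □

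For fixed $m$, the symmetry of $A$ is not essential. Let $\tilde A=A+E$, where $E$ is $h^2$ times the centered difference approximation of $V\cdot\nabla u+\nabla\cdot(Vu)$ for a fixed Lipschitz field $V$. This is the form of convection used in [12]. It is skew-symmetric, so $\tilde A$ is positive real.

**Proposition 9.** *Precondition $\tilde A$ on the right by its own Jacobi, SSOR or ILU(0) matrix $\tilde M$. Let $f=\varphi$ be admissible and $x_0=0$. For each $m$ and all sufficiently small $h$, GMRES($m$) satisfies $\|r_k-r_0\|\le C_mh$ for all $k$.*

*Proof.* Constants may now depend on $m$ and $V$. The entries of $E$ are $O(h)$. As long as the earlier ILU pivots satisfy $\tilde p_z\ge o_z$, their recurrence gives $|\tilde p-p|\le Ch+Y|\tilde p-p|$. So $\tilde p-p=O(h)$ by induction. In all three cases, therefore, $\tilde B=\tilde A\tilde M^{-1}=B+O(h)$.

The vector $\tilde A^T\varphi$ is $O(h)$ where $d\le1$ and $O(h^2)$ elsewhere. Hence $\|\tilde B^T\varphi\|\le Ch^{3/2}$.

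Let $\deg q\le m$, $q(0)=0$, and let $|q|$ be the norm of its coefficient vector. Corollary 5 with $\omega_1=\omega_0$, together with Markov's inequality, gives $\|q(B)\varphi\|\ge c\sqrt h\,|q|$. For small $c'$ and $h$, and all $r$ with $\|r-\varphi\|\le c'\sqrt h$, it follows that

$$\|q(\tilde B)r\|\ge c\sqrt h\,|q|,\qquad\|q(\tilde B)^Tr\|\le\tfrac12\|q(\tilde B)r\| .$$

Let $d_k=r_k-r_{k+1}=q_k(\tilde B)r_k$. Then $\|d_0\|^2=(\varphi,q_0(\tilde B)^T\varphi)\le Ch\|d_0\|$. As in [14], we use that $r_{k+1}$ is orthogonal to every $q(\tilde B)r_k$. While $r_{k+1}$ lies in the ball,

$$\|d_{k+1}\|^2=(d_{k+1},r_{k+1})=-(d_k,q_{k+1}(\tilde B)^Tr_{k+1})\le\tfrac12\|d_k\|\,\|d_{k+1}\| .$$

By induction, the residuals move by at most $2\|d_0\|$ in total and never leave the ball. □

Three remarks delimit these results. First, Theorem 7 uses only (2), so it also covers cycles whose lengths vary but stay at most $m$. Second, the failure is due to the norm being minimized. With $G=M$, the matrix $K$ is self-adjoint and positive definite in that inner product, and every restart length converges. Third, the jump is essential to the proofs, and nothing is claimed for smooth coefficients or for MILU. The exponent $1/7$ is not claimed to be sharp.

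## 4. An explicit example

For a diagonal preconditioner, we can follow the iteration from one natural right hand side for restart lengths up to a multiple of $1/h$. Let $n$ be even and

$$a=1+\theta\operatorname{sign}(x-\tfrac12),\quad0<\theta<1,\qquad M=\operatorname{diag}(a(z)),\qquad f=\sin\pi x\,\sin\pi y .$$

The matrix $4M$ is the Jacobi preconditioner except on the two columns next to the jump.

**Theorem 10.** *For this problem, with $x_0=0$ and $m\le\theta^2/(200h)$, right preconditioned GMRES($m$) satisfies*

$$\|r_k\|\ge\big(1-150(mh)^3/\theta^2\big)\|r_0\|>0.9999\,\|r_0\|\quad\text{for all }k .$$

*Proof.* The notation introduced here is local to this proof.

*Reduction to polynomials.* Let $T$ be the five point matrix with $a=1$. Under reflection in $x=\frac12$, inspection of the two middle columns shows that $BMv=MTv$ for even $v$ and $Bv=Tv$ for odd $v$. We have $Tf=\lambda_1f$ and $f=Mf-\theta z$, where $z=\operatorname{sign}(x-\frac12)f$. Hence

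$$g(B)f=g(\lambda_1)f+\theta\,(g(\lambda_1)-g(T))z .$$

Put $t_1=\cos\pi h$, $t_0=2-t_1$ and $\Delta=t_0-t_1\le\pi^2h^2$. We regard polynomials in $\lambda$ as polynomials in $t$ through $\lambda=2(t_0-t)$. Thus $t_1$ corresponds to $\lambda_1$.

On odd vectors with the factor $\sin\pi y$, the variable $t$ acts as the average of the two horizontal neighbors on a cycle of $n+1$ nodes. The vector $(t_1-t)z$ equals $\pm\cos(\pi h/2)\sin\pi y$ on the two middle columns and vanishes elsewhere.

Let $\langle\cdot\rangle$ denote the mean over $t=\cos\omega$ with $\omega=2\pi jh$, $j=0,\dots,n$. Put $[S,S']=\langle(1-t)SS'\rangle$. For $g=\alpha-(t_1-t)S$ and $g'=\alpha'-(t_1-t)S'$, Parseval's formula gives

$$\frac{(g(B)f,g'(B)f)}{\|f\|^2}=\alpha\alpha'+\epsilon[S,S'],\qquad\epsilon=4h\theta^2\cos^2(\pi h/2).\tag{13}$$

We seek the residuals in the form $r_k=\alpha_kg_k(B)f$, with $g_k=1-(t_1-t)S_k$, $S_0=0$, $\alpha_0=1$ and

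$$S_{k+1}=S_k+s_kg_k,\qquad\alpha_{k+1}=\frac{\alpha_k}{1+\Delta s_k(t_0)},\qquad\deg s_k<m .$$

The polynomials $q$ of degree at most $m$ that vanish at $\lambda=0$ are $\Delta u(t_0)+(t_1-t)u$, with $\deg u<m$. By (13), the orthogonality of $r_{k+1}$ to all $q(B)r_k$, which characterizes GMRES, becomes

$$[S_{k+1}g_k,u]=(\Delta/\epsilon+\Delta[S_k,S_{k+1}])\,u(t_0).$$

Let $\Pi$ be the $[\cdot,\cdot]$-orthogonal projector onto the polynomials of degree less than $m$. Let $H$ be the polynomial in that space with $[H,u]=u(t_0)$ for all $u$ in it. The last equation is then

$$\Pi S_{k+1}=(\Delta/\epsilon)H+\Phi(S_k,S_{k+1}),\qquad\Phi(S,S')=\Pi((t_1-t)SS')+\Delta[S,S']H .\tag{14}$$

*Norm estimates.* We work in the Wiener algebra, in the spirit of Baxter's inequality [1]. Let $|F|_W$ be the sum of the moduli of the discrete Fourier coefficients of $F$. This norm is submultiplicative and lies between the maximum of $|F|$ on the nodes and $\langle|F|\rangle/h$. Put

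$$\|S\|_*=\max\big(|(1-t)S|_W,\ \langle|S|\rangle/m\big).$$

Since $1-t_1=\Delta/2$ and $mh\le1/200$, we have

$$\|SF\|_*\le\|S\|_*|F|_W,\qquad|(t_1-t)S|_W\le1.025\|S\|_*,\qquad|[S,S']|\le m\|S\|_*\|S'\|_* .$$

Let $\deg s<m$. Then $(1-t)s=\sum_{|j|\le m}c_j\cos j\omega$, where $c_j=[s,\cos j\omega]$ and $\sum c_j=0$. Hence $s=-\sum c_j(1-\cos j\omega)/(1-\cos\omega)$. Each quotient is nonnegative, has mean $|j|$, and has nonnegative Fourier coefficients with sum $j^2$. Since $t_0\le\cosh\pi h$, it follows that

$$\|s\|_*=\sum_{|j|\le m}|c_j|\le2\sum_{|j|<m}|c_j|,\qquad|s(t_0)|\le1.001\,m^2\|s\|_* .$$

The first relation gives $\|\Pi F\|_*\le2\|F\|_*$ and $\|H\|_*\le4m\cosh(\pi mh)\le4.001m$. Therefore

$$\|\Phi(S,S')\|_*\le2.06\|S\|_*\|S'\|_*,\qquad\eta:=\|(\Delta/\epsilon)H\|_*\le10mh/\theta^2\le0.05 .$$

*Contraction.* For $k=0$, (14) gives $s_0=(\Delta/\epsilon)H$. Let $k\ge1$ and suppose that $\|S_j\|_*\le0.08$ for $j\le k$. Subtracting the preceding instance of (14), and using the symmetry of $\Phi$, we obtain the equivalent equation

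$$s_k=\Pi(s_k(1-g_k))+\Phi(S_k,s_kg_k)+\Phi(S_k,s_{k-1}g_{k-1}).$$

The first two terms on the right define a linear map of $s_k$ with norm at most $0.35$. The last has norm at most $0.18\|s_{k-1}\|_*$. So the equation has a unique solution, and $\|s_k\|_*\le0.3\|s_{k-1}\|_*$. It follows that $\|S_{k+1}\|_*\le1.082\,\eta/0.7<0.08$, which continues the induction.

Finally,

$$\sum_k|\Delta s_k(t_0)|\le1.001\,\pi^2(mh)^2\eta/0.7\le150(mh)^3/\theta^2 .$$

Thus every $\alpha_k$ is defined and is at least $1-150(mh)^3/\theta^2$. By (13), $\|r_k\|\ge\alpha_k\|f\|$. □

In this example $B$ has exactly the eigenvalues of the five point Laplacian. It has an eigenvector basis with condition number $((1+\theta)/(1-\theta))^{1/2}$, which can be arbitrarily close to 1. For $\theta=0$ every restart length converges. For each fixed $\theta>0$, the length needed grows like $1/h$.
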